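# More Data Can Make The PCA Encoder Worse: Sharp Rates For Piecewise Constant Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate that combines principal component analysis (PCA) with a neural network sees its input only through $d$ PCA coefficients. Existing theory bounds the resulting error by that of linear reconstruction, and therefore recommends computing the PCA from as many samples $N$ as possible. We ask whether the encoder really becomes more informative as $N$ grows, given that it is followed by a nonlinear map. For the thresholded Gaussian measure of the standard Darcy flow benchmark, the answer is no. When $N=d$, a decoder with polynomial Lipschitz constant recovers a new input with mean square error $d^{-1}$, up to logarithms, and no stable autoencoder does better. When $N=\infty$, the best rate for such decoders is $d^{-1/2}$, and this barrier is already present when $N$ is a large power of $d$. Exact principal components thus square the latent dimension needed for a given accuracy. We deduce consequences for the source-to-solution and coefficient-to-solution maps of an elliptic partial differential equation (PDE).

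## 1. Introduction

A data-driven approximation of a map between function spaces must begin by reducing its input to finitely many numbers. Whatever is lost at this stage cannot be recovered later. In the method of Bhattacharya, Hosseini, Kovachki and Stuart [1], now called PCA-Net, these numbers are the coordinates of the input in the leading $d$-dimensional PCA space of $N$ training samples, or *snapshots*.

The analysis in [1] treats the case $N=\infty$ as the ideal, and finite $N$ as a source of error. This is correct if the input is to be reconstructed linearly. But the coordinates are passed to a neural network, and the input is never reconstructed linearly. We therefore ask:

*At a fixed latent dimension, does the PCA encoder retain more about its input when it is computed from more data?*

We answer this for the piecewise constant input measure of [1], by comparing large $N$ with the choice $N=d$ made in one of that paper's experiments.

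**Example 1.1.** On $D=(0,1)^2$ consider

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D. \tag{1.1}$$

Let $g\sim\mathcal N(0,\mathcal A^{-2})$, where $\mathcal A=-\Delta+9I$ has Neumann boundary conditions, and set

$$x(s)=3+9\cdot\mathbf 1\{g(s)\ge0\},\qquad s\in D. \tag{1.2}$$

The law $\mu$ of $x$ is the measure $\mu_{\mathrm P}$ of [1]. Learning $a\mapsto u$, with $a\sim\mu$ and $f=1$, has become a standard benchmark [2].

### 1.1. Literature Review

The error bound of [1, Section 3] charges the input encoder with the tail sum of the PCA eigenvalues, plus a sampling error of order $\sqrt{d/N}$. Sharper sampling estimates are proved in [3]. Later analyses of PCA-based operator learning [4, 5] also control the encoder through its linear reconstruction error. For the measure (1.2) that error is of order $d^{-1/2}$ at best, up to logarithms.

Linear encoders followed by nonlinear decoders are studied in model reduction in [6, 7, 8], and the requirement that encoders and decoders be Lipschitz is developed in [9]. It is known that leading principal components need not be the best measurements for a nonlinear decoder. The closest works to ours are those of Chang, Weiss and Freeman [10], who demonstrate this for sparse signal models and natural images, and of Schwerdtner and Peherstorfer [11], who do so for quadratic decoders. Both replace the leading components by other measurements. Compressed sensing [12] likewise suggests that suitably designed random measurements should beat the PCA rate for (1.2).

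What is new here, to our knowledge, is that PCA itself is a near-optimal encoder when given few samples, and that it loses this property when given many. Snapshots are not a standard sensing ensemble: their coefficients are strongly dependent and anisotropic, and they are concentrated along curves.

Our proofs borrow several ideas. The decoder uses iterative soft thresholding [13] with a fresh batch of measurements at each step, as in the golfing scheme of Gross [14]. Intersections of level sets are controlled by the local nondeterminism method of Pitt [15]. The low-rank estimate uses an iteration over nested sets, in the spirit of Bebendorf and Hackbusch [16].

### 1.2. Our Contribution

For the measure (1.2), and up to logarithmic factors, we prove the following.

1. The PCA encoder computed from $N=d$ samples admits a polynomially stable decoder with mean square error $d^{-1}$.
2. This rate is optimal among all polynomially stable autoencoders, including those with nonlinear encoders.
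3. For the exact PCA encoder the optimal rate is $d^{-1/2}$. The same lower bound holds when $N$ is a large power of $d$.
4. For the map $f\mapsto u$ in (1.1), with $f\sim\mu$, the corresponding input errors of PCA-Net are $d^{-3}$ and $d^{-3/2}$.
5. For the Darcy benchmark, any surrogate with $d$ exact principal components and a $\Lambda$-Lipschitz latent map is matched by one that encodes with $\Lambda^{1/2}d^{3/4}$ snapshots.

Section 2 defines the encoding error. Section 3 states and proves the main theorem, and Section 4 applies it to (1.1). Section 5 lists open questions. Appendix A contains the supporting facts about the Gaussian field.

## 2. Setting

### 2.1. PCA And The Encoding Error

Let $\mathcal X=L^2(D)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $g,g_1,g_2,\dots$ be independent copies of the Gaussian field, and let $x,x_1,x_2,\dots$ be the corresponding functions (1.2). Put

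$$\mathcal C=\mathbb E\,x\otimes x,\qquad \mathcal C_N=\frac1N\sum_{j=1}^Nx_j\otimes x_j .$$

Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\mathcal C$. Let $V_d$ and $V_{d,N}$ be spanned by $d$ leading eigenvectors of $\mathcal C$ and $\mathcal C_N$ respectively, with ties broken arbitrarily. Note that $V_{d,d}$ contains $x_1,\dots,x_d$.

A PCA-Net with values in a Hilbert space $\mathcal Y$ has the form $G_{\mathcal Y}\circ\chi\circ F_{\mathcal X}$. Here $F_{\mathcal X}$ lists orthonormal coordinates of the projection $\Pi_Vx$ onto an input space $V$, the map $\chi$ is a ReLU network, and $G_{\mathcal Y}$ is a linear isometry onto an output space $V^{\mathcal Y}\subset\mathcal Y$.

We measure reconstructions in $H^{-r}$ for $r\in\{0,1\}$. Thus $H^0=\mathcal X$, and $H^{-1}$ is the dual of $H_0^1(D)$ with norm $\|\nabla\cdot\|$. We have $\|v\|_{-1}\le\|v\|$. The *encoding error* of $V$ is

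$$\mathcal E_r(V;\Lambda)=\inf\Big\{\mathbb E_x\|x-G(\Pi_Vx)\|_{-r}^2\ :\ G:V\to H^{-r}\text{ is }\Lambda\text{-Lipschitz}\Big\}.$$

For $\Lambda\ge1$ the identity is admissible, so $\mathcal E_0(V;\Lambda)$ is at most the projection error $R(V)=\mathbb E\|x-\Pi_Vx\|^2$ used in [1].

### 2.2. Notation

Throughout, $\gamma=1+2r$. The letters $c,C$ denote positive absolute constants, and $d$ is assumed larger than an absolute constant. We write $\sigma(s)^2=\mathbb E g(s)^2$ and $\omega(\ell)=\ell\sqrt{\log(4/\ell)}$ for $0<\ell\le2$.

Functions on $D$ are extended to $\mathbb R^2$ by repeated even reflection. The images $s^*$ of a point $s\in\bar D$ under the reflection group, counted with multiplicity, satisfy $|t-s^*|\ge|t-s|$ for $t\in\bar D$. Fix a smooth radial probability density $\beta$, compactly supported in the open unit disc, with $\beta(0)>0$. Set

$$p_\ell(s,t)=\ell^{-2}\sum_{s^*}\beta\big((t-s^*)/\ell\big).$$

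This is a symmetric Markov kernel on $\bar D$. It vanishes when $|s-t|\ge\ell$, its derivatives of order $m\le2$ are $O(\ell^{-2-m})$, and $p_\ell(s,\cdot)\in\operatorname{dom}\mathcal A$.

Write $g=\sum_k(\pi^2|k|^2+9)^{-1}\xi_ke_k$, where $(e_k)$ is the orthonormal cosine basis and the $\xi_k$ are independent standard Gaussians. For $b\in\operatorname{dom}\mathcal A$ define $\xi_b=\sum_k\langle\mathcal Ab,e_k\rangle\xi_k$. Then

$$\mathbb E[\xi_b\,g(t)]=b(t),\qquad \mathbb E[\xi_b\,\xi_{b'}]=\langle\mathcal Ab,\mathcal Ab'\rangle. \tag{2.1}$$

## 3. Approximation Theory

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $c,C,d_0$ such that the following hold for all $d\ge d_0$, $\Lambda\ge1$ and $r\in\{0,1\}$, with $\gamma=1+2r$.*

*(i) The encoder computed from $N=d$ samples satisfies*
$$\mathbb E\,\mathcal E_r(V_{d,d};d^3)\le C\big(d^{-1}\log^{12}d\big)^{\gamma}.$$

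*(ii) Every $d$-dimensional subspace $V\subset\mathcal X$ satisfies*
$$\mathcal E_r(V;\Lambda)\ge c\big(d\log^2(d\Lambda)\big)^{-\gamma}.$$
*The same bound holds if $\Pi_V$ is replaced by any $1$-Lipschitz map $\mathcal X\to\mathbb R^d$.*

*(iii) The exact PCA encoder satisfies*
$$c\big(d^{1/2}\log^{15}(d\Lambda)\big)^{-\gamma}\le\mathcal E_r(V_d;\Lambda)\le C\big(d^{-1}\log d\big)^{\gamma/2}.$$
*If $N\ge\Lambda^3d^8$, the lower bound also holds for $V_{d,N}$, with probability at least $1-C/d$.*

**Remark 3.2.** Take $\Lambda=d^3$ throughout, so that the class of decoders is fixed. Raising $N$ from $d$ to $d^{17}$ then makes the encoder worse by a power of $d$. To gain any power of $d$ over linear decoding of the exact coefficients, a decoder needs a Lipschitz constant at least $\exp(d^\alpha)$ for some $\alpha>0$.

**Remark 3.3.** As in [1], the upper bound asserts the existence of a latent map and does not address training. We have not optimized the logarithms, and the theorem makes no prediction at the small values of $d$ used in the experiments of [1].

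The idea of the proof is as follows. At resolution $h$, the interface $\{g=0\}$ meets about $h^{-1}$ of the $h^{-2}$ cells. Two independent interfaces share only logarithmically many cells at each scale. Hence $\langle x,x_j\rangle$ probes the interface of $x$ at a few random places, at every scale, and about $h^{-1}$ probes locate it to accuracy $h$. This is Subsection 3.1. Subsection 3.2 shows that about $h^{-1}$ bits are also necessary.

The first $d$ exact principal components, by contrast, have almost no structure below the scale $d^{-1/2}$. Subsection 3.3 shows that they report only polylogarithmically many bits from each of the roughly $d^{1/2}$ cells of that size which the interface crosses.

### 3.1. Snapshots And Approximation

The next theorem implies Theorem 3.1(i). Its second estimate is used in Section 4.

**Theorem 3.4.** *Let $L=\log d$. There is a $d^3$-Lipschitz map $G:V_{d,d}\to\mathcal X$, depending on $g_1,\dots,g_d$, such that $v=x-G(\Pi_{V_{d,d}}x)$ satisfies*

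$$\mathbb E\|v\|_{-r}^2\le C(L^{12}/d)^\gamma\quad(r=0,1),\qquad \mathbb E\langle\mathcal Cv,v\rangle\le C(L^{13}/d)^4 .$$

*Proof.* Put $\ell_k=2^{-k}$. Choose $K$ so that $h=\ell_K$ satisfies $ML^{11}/d\le h<2ML^{11}/d$. The absolute constant $M\ge1$ is fixed in Step 4, and the constants appearing before that point do not depend on it.

**Step 1: a multiscale decomposition.** For $0\le k\le K$ let $P_k$ be the operator with kernel $p_{\ell_k/4}$, and let $P_{-1}=0$. These operators are self-adjoint, and they commute because they are diagonal in the cosine basis. Set

$$A_k=P_k-P_{k-1},\qquad S_k=2I-P_k-P_{k-1}.$$

Since $S_kA_k=(I-P_{k-1})^2-(I-P_k)^2$, we have

$$I=\sum_{k=0}^KS_kA_k+(I-P_K)^2. \tag{3.1}$$

Let $U_0(g)=D$ and $U_k(g)=\{s:|g(s)|\le C_0L\ell_k\}$ for $k\ge1$. Call $g$ *regular* if $|g(s)-g(t)|\le C_0L\ell_k$ whenever $|s-t|\le\ell_k$ and $1\le k\le K$. For regular $g$, the function $x$ is constant within distance $\ell_k$ of each point outside $U_k(g)$. Therefore $A_kx$, $S_kx$ and $(I-P_k)x$ vanish outside $U_k(g)$.

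Call a pair $(g,g')$ *good* if both fields are regular and

$$|U_k(g)\cap U_k(g')|\le CL^4\ell_k^2,\qquad 0\le k\le K. \tag{3.2}$$

By Lemma A.1(d),(e) with $u=42L$, the constants can be chosen so that an independent pair is good with probability at least $1-d^{-40}$. Call $g$ *admissible* if $\mathbb P_{g'}\big((g,g')\text{ is not good}\big)\le d^{-20}$. Admissible fields are regular. By Markov's inequality, $g$ is admissible with probability at least $1-d^{-20}$.

**Step 2: averaging snapshots to obtain a test function.** Let $\psi_{k,s}$ be the kernel of $A_k$ at $s$, so that $A_kv(s)=\langle v,\psi_{k,s}\rangle$. Put $b=(\sqrt{2\pi}/9)\,\sigma\psi_{k,s}$. From

$$\mathcal A(\sigma\psi)=\sigma\mathcal A\psi-2\nabla\sigma\cdot\nabla\psi-\psi\Delta\sigma$$

and Lemma A.1(a), we get $b\in\operatorname{dom}\mathcal A$ and $\|\mathcal Ab\|\le C\ell_k^{-3}$. Choose $s'\in\bar D$ by moving $s$ horizontally a distance $\ell_k/2$. Then $b(s')=0$, so $\xi_b$ and $g(s')$ are independent. Define

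$$Z_{k,s}(g)=\xi_b\,\mathbf 1\{|g(s')|\le C_1L\ell_k\}\,\mathbf 1\{|\xi_b|\le C_1L^{1/2}\ell_k^{-3}\},$$

taking a version that is jointly measurable in $s$ and $g$. For $C_1$ large,

$$|Z_{k,s}|\le CL^{1/2}\ell_k^{-3},\qquad \mathbb EZ_{k,s}^2\le CL\ell_k^{-5},\qquad \sup_t\big|\mathbb E[Z_{k,s}\,x(t)]-\psi_{k,s}(t)\big|\le d^{-10}. \tag{3.3}$$

The first two bounds follow from the definition and independence. For the third, omit the last indicator at a cost of at most $d^{-11}$, by the Gaussian tail bound. Lemma A.1(b) evaluates the remaining expectation as

$$\psi_{k,s}(t)\;\mathbb P\big(|g(s')|\le C_1L\ell_k\ \big|\ g(t)=0\big).$$

On the support of $\psi_{k,s}$ we have $|t-s'|\le\ell_k$, so this probability is at least $1-2e^{-cC_1^2L}$. Since $|\psi_{k,s}|\le Cd^2$, the claim follows.

**Step 3: the decoder.** Let $J=\lceil3\log_2d\rceil$, and form $J$ disjoint batches of $n=\lfloor d/J\rfloor$ snapshots. Define thresholds

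$$\tau_{i,k}=2^{J-i}(h/\ell_k)^{5/2}\ge d^{-5/2},\qquad 0\le i\le J.$$

Given $z\in V_{d,d}$, put $y_j=\langle z,x_j\rangle$. Start from $w_k^0=0$ and write $x^i=\sum_kS_kw_k^i$. For $i=1,\dots,J$ compute

$$\tilde w^i_k(s)=A_kx^{i-1}(s)+\frac1n\sum_{j\in\text{batch }i}Z_{k,s}(g_j)\big(y_j-\langle x^{i-1},x_j\rangle\big).$$

Obtain $w_k^i$ by applying the soft threshold $w\mapsto\operatorname{sign}(w)(|w|-\tau_{i,k})_+$ and then clipping to $[-12,12]$. Set $G_0(z)=x^J$. Every iterate satisfies $\|x^i\|_\infty\le CL$.

Let $\zeta$ be a standard Gaussian vector in $V_{d,d}$, let $\alpha=L^2d^{-3}$, and define

$$G(z)=\mathbb E_\zeta\,G_0(z+\alpha\zeta).$$

The $L^1$ distance between the densities of $z+\alpha\zeta$ and $z'+\alpha\zeta$ is at most $\|z-z'\|/\alpha$. Hence $G$ has Lipschitz constant at most $CL/\alpha\le d^3$.

By Jensen's inequality it suffices to prove the two estimates for $v=x-x^J$, when the iteration is run on

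$$y_j=\langle x,x_j\rangle+\epsilon_j,\qquad \epsilon_j=\alpha\langle\zeta,x_j\rangle .$$

The event $\Omega=\{\max_j|\epsilon_j|\le L^3d^{-3}\}$ has probability at least $1-d^{-10}$. Given all the fields, the errors $\epsilon_j$ in the first $i-1$ batches are centered Gaussian, with a covariance involving only those batches. Consequently the fields in batch $i$ are independent of the *past*, meaning $g$ together with the earlier pairs $(g_j,\epsilon_j)$.

**Step 4: each batch halves the error.** Fix an admissible $g$ and consider the property

$(\mathrm H_i)$: for each $k$, we have $|w_k^i-A_kx|\le2\tau_{i,k}\mathbf 1_{U_k(g)}$ outside a set of area at most $d^{-10}$.

Property $(\mathrm H_0)$ holds because $|A_kx|\le12\le\tau_{0,k}$. Suppose that $(\mathrm H_i)$ holds and that $(g,g')$ is good, and let $x'$ correspond to $g'$. By (3.1),

$$\langle x-x^i,x'\rangle=\sum_k\langle A_kx-w_k^i,S_kx'\rangle+\langle(I-P_K)x,(I-P_K)x'\rangle .$$

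The support properties in Step 1 and (3.2) therefore give

$$|\langle x-x^i,x'\rangle|\le C\sum_k\big(\tau_{i,k}L^4\ell_k^2+d^{-10}\big)+CL^4h^2\le C\,2^{J-i}L^4h^2=:\eta_i. \tag{3.4}$$

Now condition on the past of batch $i$, assume $(\mathrm H_{i-1})$, and put $v=x-x^{i-1}$. Then

$$\tilde w_k^i(s)-A_kx(s)=\Big[\frac1n\sum_jZ_{k,s}(g_j)\langle v,x_j\rangle-\langle v,\psi_{k,s}\rangle\Big]+\frac1n\sum_jZ_{k,s}(g_j)\epsilon_j. \tag{3.5}$$

On $\Omega$, the last sum is at most $CL^{7/2}(d\ell_k)^{-3}\le\tau_{i,k}/2$ in absolute value, since $dh\ge L^{11}$.

To estimate the bracket, multiply each summand by $\mathbf 1\{|\langle v,x_j\rangle|\le\eta_{i-1}\}$. By (3.4) and admissibility, this changes nothing except with probability $nd^{-20}$. By (3.3), the modified summands have mean within $d^{-9}$ of $\langle v,\psi_{k,s}\rangle$. Bernstein's inequality shows that, with probability at least $1-d^{-20}$, their average differs from its mean by at most

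$$C\eta_{i-1}\Big(\frac{L}{\ell_k^{5/2}n^{1/2}}+\frac{L^{3/2}}{\ell_k^3\,n}\Big)\le\frac{CL^5}{\sqrt{nh}}\,\tau_{i,k}\le CM^{-1/2}\tau_{i,k}.$$

Fix $M$ so that this is at most $\tau_{i,k}/4$.

For each $s$, the bracket thus exceeds $\tau_{i,k}/2$ in absolute value with probability at most $d^{-18}$. By Fubini's theorem and Markov's inequality, the set of such $s$ has area at most $d^{-10}$, except with probability $d^{-8}$.

At every other $s$, on $\Omega$, the quantity (3.5) is at most $\tau_{i,k}$ in absolute value. Thresholding and clipping then return $0$ if $A_kx(s)=0$, and a value within $2\tau_{i,k}$ of $A_kx(s)$ otherwise. This is $(\mathrm H_i)$. Summing over $i$ and $k$, we find that $g$ is admissible and $(\mathrm H_J)$ holds with total probability at least $1-d^{-7}$.

**Step 5: conclusion.** The exceptional event contributes at most $CL^2d^{-7}$ to either estimate. For $\phi\in H^1(D)$, the usual mollifier estimate applied to the even extension gives $\|(I-P_k)\phi\|\le C\ell_k\|\nabla\phi\|$. By duality, $S_k$ and $I-P_k$ have norm at most $C\ell_k^r$ from $\mathcal X$ to $H^{-r}$. So (3.1) and $(\mathrm H_J)$ imply

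$$\|x-x^J\|_{-r}\le C\sum_{k=0}^K\ell_k^r\Big((h/\ell_k)^{5/2}|U_k(g)|^{1/2}+d^{-5}\Big).$$

Since $\mathbb E|U_k(g)|\le CL\ell_k$, Minkowski's inequality gives $\mathbb E\|x-x^J\|_{-r}^2\le CLh^\gamma$. This proves the first estimate.

Finally, $\langle\mathcal Cv,v\rangle=\mathbb E_{x'}\langle v,x'\rangle^2$. For $v=x-x^J$, outside the exceptional event, (3.4) bounds this by $\eta_J^2+CL^2d^{-20}\le CL^8h^4$. This proves the second. ∎

### 3.2. Entropy And Approximation

The lower bounds rest on an estimate of the information needed to describe $x$. We write $\operatorname{Ent}$ for Shannon entropy and $\mathcal I$ for mutual information.

When $1/\ell$ is an integer, let $\mathcal Q_\ell$ be the grid of closed squares of side $\ell$ in $\bar D$. For $Q\in\mathcal Q_\ell$ with center $s_Q$, put $b_Q=\ell^2p_{\ell/2}(s_Q,\cdot)$. This function is supported in the interior of $Q$, and

$$\int b_Q=\ell^2,\qquad c\ell^2\le\|b_Q\|^2\le C\ell^2,\qquad\|\nabla b_Q\|\le C,\qquad\|\mathcal Ab_Q\|\le C/\ell .$$

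**Lemma 3.5.** *(a) We have $\lambda_d\ge c\,d^{-3/2}(\log d)^{-1/2}$.*

*(b) Let $W$ be a finitely valued function of $g$ with $\operatorname{Ent}(W)\le B$, where $B\ge2$. Then every $H^{-r}$-valued function $\hat x$ of $W$ satisfies*
$$\mathbb E\|x-\hat x\|_{-r}^2\ge c\,(B\log B)^{-\gamma}.$$

*Proof.* Write $\xi_Q=\xi_{b_Q}$. The functions $\mathcal Ab_Q$ have disjoint supports. By (2.1), the variables $\xi_Q$ and the field

$$g_0=g-\sum_Q\xi_Q\,b_Q/\|\mathcal Ab_Q\|^2$$

are therefore independent. The variable $Y_Q=\langle x,b_Q\rangle$ is a function of $(g_0,\xi_Q)$, so the $Y_Q$ are independent given $g_0$. Also $|Y_Q|\le12\ell^2$.

Let $s'$ be a corner of $Q$, so that $g(s')=g_0(s')$. Put $Z=\xi_Q\mathbf 1\{|g(s')|\le C_2\,\omega(\ell)\}$. Then $\mathbb E[Z\mid g_0]=0$ and $\mathbb EZ^2\le C\ell^{-2}\omega(\ell)$. For $C_2$ large, Lemma A.1(b) gives $\mathbb E[ZY_Q]\ge c\|b_Q\|^2\ge c\ell^2$. By the Cauchy–Schwarz inequality,

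$$\mathbb E\operatorname{Var}(Y_Q\mid g_0)\ge\frac{(\mathbb E[ZY_Q])^2}{\mathbb EZ^2}\ge\frac{c\,\ell^5}{\sqrt{\log(4/\ell)}}. \tag{3.6}$$

Conditional independence and (3.6) show that $\langle\mathcal Cv,v\rangle\ge c\ell^3(\log(4/\ell))^{-1/2}\|v\|^2$ on the span of the $b_Q$. Taking $1/\ell=\lceil\sqrt d\,\rceil$ proves (a), by the min–max principle.

For (b), conditional independence gives

$$\sum_Q\mathcal I(Y_Q;W\mid g_0)\le\operatorname{Ent}(W)\le B .$$

By Pinsker's inequality,

$$\mathbb E\operatorname{Var}(Y_Q\mid g_0)-\mathbb E\operatorname{Var}(Y_Q\mid g_0,W)=\mathbb E\big(\mathbb E[Y_Q\mid g_0,W]-\mathbb E[Y_Q\mid g_0]\big)^2\le C\ell^4\,\mathcal I(Y_Q;W\mid g_0).$$

Bessel's inequality, in $\mathcal X$ or in $H_0^1$, gives $\sum_Q\langle v,b_Q\rangle^2\le C\ell^{2-2r}\|v\|_{-r}^2$. Hence

$$\mathbb E\|x-\hat x\|_{-r}^2\ge c\,\ell^{2r-2}\sum_Q\mathbb E\operatorname{Var}(Y_Q\mid g_0,W)\ge\ell^{\gamma}\Big(\frac{c}{\sqrt{\log(4/\ell)}}-C\ell B\Big).$$

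Take $1/\ell=\lceil C_3B\sqrt{\log B}\,\rceil$ with $C_3$ large. The right side is then at least $cB^{-\gamma}(\log B)^{-(\gamma+1)/2}$, which proves (b). ∎

*Proof of Theorem 3.1(ii).* Let $F:\mathcal X\to\mathbb R^d$ be $1$-Lipschitz and put $L=\log(d\Lambda)$. The code $F(x)$ lies in a ball of radius $12$. Rounding it to accuracy $(d\Lambda)^{-4}$ gives a variable $W$ with $\operatorname{Ent}(W)\le CdL$. For any $\Lambda$-Lipschitz $G$, Lemma 3.5(b) yields

$$\big(\mathbb E\|x-G(F(x))\|_{-r}^2\big)^{1/2}\ge c\,(dL^2)^{-\gamma/2}-(d\Lambda)^{-3}.$$

The second term is at most half the first. ∎

### 3.3. Principal Components And Approximation

In this subsection set

$$L=\log(d\Lambda),\qquad 1/\ell=\lceil d^{1/2}L^2\rceil,\qquad \varepsilon=(\Lambda d^{7/4}L^{28})^{-1}.$$

Let $\Pi$ be the projection onto the span $V$ of $d$ leading eigenvectors of a fixed compact non-negative operator $\mathcal C'$ satisfying

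$$\|\mathcal C'-\mathcal C\|\le\varepsilon\lambda_d/16. \tag{3.7}$$

We first show that $V$ is locally of very low dimension.

**Lemma 3.6.** *For each $Q\in\mathcal Q_\ell$, the operator $\mathbf 1_Q\Pi$ is within $\varepsilon$, in operator norm, of an operator of rank at most $CL^{10}$.*

*Proof.* By (3.7), the $d$-th eigenvalue of $\mathcal C'$ is at least $\lambda_d/2$. Let $\mathcal R$ be the inverse of $\mathcal C'$ on $V$, extended by zero on $V^\perp$. Then

$$\Pi=\mathcal C\,\Pi\,\mathcal R+E,\qquad\|\mathcal R\|\le2/\lambda_d,\qquad\|E\|\le\varepsilon/8 .$$

Let $m=\lceil\log_2(2/\varepsilon)\rceil\le CL$. For $0\le i\le m$, let $\mathbf 1_i$ denote multiplication by the indicator of $\{t\in D:|t-s_Q|\le(i+1)\ell\}$. Let $\mathcal C_*$ be the rank-one operator with constant kernel $153/2$. Then

$$\mathbf 1_i\Pi=\big[\mathbf 1_i\,\mathcal C(I-\mathbf 1_{i+1})+\mathbf 1_i\,\mathcal C_*\mathbf 1_{i+1}\big]\Pi\mathcal R+\big[\mathbf 1_i(\mathcal C-\mathcal C_*)\mathbf 1_{i+1}\big](\mathbf 1_{i+1}\Pi)\mathcal R+\mathbf 1_iE .$$

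By Lemma A.2(b), with $p$ a large multiple of $L$, the first bracket is within $\varepsilon\lambda_d/16$ of an operator of rank $CL^9$. By Lemma A.2(a) and Lemma 3.5(a), the second bracket has norm at most

$$C(L\ell)^2\,\omega(CL\ell)\le Cd^{-3/2}L^{-5/2}\le\lambda_d/4 .$$

Thus, if $\mathbf 1_{i+1}\Pi$ is within $\delta$ of an operator of rank $q$, then $\mathbf 1_i\Pi$ is within $\delta/2+\varepsilon/4$ of one of rank $q+CL^9$.

Start from $\mathbf 1_m\Pi$ with $\delta=1$ and $q=0$. After $m$ steps, $\mathbf 1_0\Pi$ is approximated to accuracy $2^{-m}+\varepsilon/2\le\varepsilon$ with rank $CL^{10}$. Finally, $\mathbf 1_Q=\mathbf 1_Q\mathbf 1_0$. ∎

Call a square *crossed* if $g$ has a zero in it. Lemma A.1(d) with $u=\log(4/\ell')$, and the bounded density of $g(s_Q)$, show that for every grid size $\ell'$,

$$\mathbb E\,\#\{Q\in\mathcal Q_{\ell'}\text{ crossed}\}\le C\log(4/\ell')/\ell'. \tag{3.8}$$

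Together with Lemma 3.6, this allows the whole code to be compressed.

**Lemma 3.7.** *There are a finitely valued function $W$ of $g$ and a $V$-valued function $\hat z$ of $W$ such that*

$$\operatorname{Ent}(W)\le Cd^{1/2}L^{14},\qquad \Lambda\|\Pi x-\hat z\|\le Cd^{-3/4}L^{-24}.$$

*Proof.* Taking adjoints in Lemma 3.6 gives operators $T_Q$, of rank at most $CL^{10}$, with $\|\Pi\mathbf 1_Q-T_Q\|\le\varepsilon$. Order the squares along a path in which consecutive squares share an edge. If $\nu$ squares are crossed, the others form at most $\nu+1$ runs. Since $g$ is continuous, $x$ is constant on each run.

Let $W$ record:

- the number $\nu$ and the positions of the crossed squares;
- the value of $x$ on each run;
- for each crossed $Q$, the vector $T_Qx$ rounded to accuracy $\varepsilon$.

Each $T_Qx$ lies in a ball of radius $24$ in a fixed space of dimension at most $CL^{10}$. Given $\nu$, there are therefore at most $\exp(C(\nu+1)L^{11})$ possible records. By (3.8),

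$$\operatorname{Ent}(W)\le\log(1+\ell^{-2})+C(1+\mathbb E\nu)L^{11}\le Cd^{1/2}L^{14}.$$

In the sum $\Pi x=\sum_Q\Pi\mathbf 1_Qx$, the record determines each uncrossed term exactly and each crossed term to within $13\varepsilon$. Add these approximations and project onto $V$ to obtain $\hat z$. The error is at most $13\varepsilon\ell^{-2}$, which is the stated bound. ∎

*Proof of Theorem 3.1(iii).* Let $G:V\to H^{-r}$ be $\Lambda$-Lipschitz. Applying Lemma 3.5(b) to $G(\hat z)$ gives

$$\big(\mathbb E\|x-G(\Pi x)\|_{-r}^2\big)^{1/2}\ge c\,(d^{1/2}L^{15})^{-\gamma/2}-Cd^{-3/4}L^{-24}.$$

Since $\gamma\le3$, the second term is at most half the first. Taking $\mathcal C'=\mathcal C$ proves the lower bound for $V_d$.

Independence of the samples gives $\mathbb E\|\mathcal C_N-\mathcal C\|_{HS}^2\le12^4/N$. If $N\ge\Lambda^3d^8$, it follows that $\|\mathcal C_N-\mathcal C\|\le\Lambda^{-3/2}d^{-7/2}$ with probability at least $1-12^4/d$. Since $\varepsilon\lambda_d\ge c\Lambda^{-1}d^{-13/4}L^{-29}$, this implies (3.7) for $\mathcal C'=\mathcal C_N$. The lower bound for $V_{d,N}$ follows.

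For the upper bounds take $G$ to be the identity. Lemma A.2(a) gives $\mathbb E(x(s)-x(t))^2\le C\omega(|s-t|)$. Comparing $V_d$ with the piecewise constants on a $\lfloor\sqrt d\rfloor\times\lfloor\sqrt d\rfloor$ grid yields

$$R(V_d)=\sum_{j>d}\lambda_j\le C(d^{-1}\log d)^{1/2}.$$

This is the case $r=0$. It also gives $\lambda_{d+1}\le Cd^{-3/2}(\log d)^{1/2}$.

For $r=1$, let $f_j$ be the orthonormal Dirichlet eigenfunctions of $-\Delta$, whose eigenvalues are at least $cj$. Then

$$\mathbb E\|x-\Pi_{V_d}x\|_{-1}^2\le C\sum_j\frac{\langle\mathcal C(I-\Pi_{V_d})f_j,f_j\rangle}{j}\le C\lambda_{d+1}\log d+\frac{CR(V_d)}d\le C(d^{-1}\log d)^{3/2}.$$

This completes the proof. ∎

## 4. Consequences For Parametric PDEs

We first note that Lipschitz latent maps can be realized by networks. A $\Lambda$-Lipschitz map $\mathbb R^d\to\mathbb R^m$ is a uniform limit, on $[-12,12]^d$, of ReLU networks with Lipschitz constant at most $\Lambda\sqrt d$.

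To see this, interpolate on a fine Kuhn triangulation of the cube and compose with the projection onto the cube. Each column of the interpolant's Jacobian is a difference quotient of the original map, which gives the Lipschitz bound. A continuous piecewise affine map with finitely many pieces is a ReLU network [17].

### 4.1. Globally Lipschitz Solution Maps

**Corollary 4.1.** *Let $r\in\{0,1\}$, let $\Psi:\mathcal X\to\mathcal Y$ be $\Lambda_\Psi$-Lipschitz for the norm $\|\cdot\|_{-r}$, and let $V^{\mathcal Y}\subset\mathcal Y$ be finite-dimensional. There is a PCA-Net $\Psi_{NN}$, with input space $V_{d,d}$, output space $V^{\mathcal Y}$ and a $\Lambda_\Psi d^4$-Lipschitz network, such that*

$$\mathbb E\|\Psi(x)-\Psi_{NN}(x)\|_{\mathcal Y}^2\le C\Lambda_\Psi^2\big(d^{-1}\log^{12}d\big)^\gamma+\mathbb E\|(I-\Pi_{V^{\mathcal Y}})\Psi(x)\|_{\mathcal Y}^2 .$$

*Proof.* Approximate $\Pi_{V^{\mathcal Y}}\circ\Psi\circ G$ by a network, with $G$ from Theorem 3.4, and apply Pythagoras' theorem. ∎

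For $r=0$ this replaces the input terms $R(V_d)+\sqrt{d/N}$ of [1] by $d^{-1}\log^{12}d$. Only the input encoder is restricted to $d$ samples. The output space may be computed from any amount of data.

Now fix $3\le a\le12$ in (1.1), and let $\Psi:f\mapsto u$ with $f\sim\mu$ and $\mathcal Y=H_0^1(D)$. This map is an isomorphism from $H^{-1}$ onto $\mathcal Y$, so Corollary 4.1 gives the input error $Cd^{-3}\log^{36}d$.

On the other hand, composing a PCA-Net with $\Psi^{-1}$ produces a decoder. By Theorem 3.1(iii), every PCA-Net with input space $V_d$ and a $\Lambda$-Lipschitz network has mean square error at least $cd^{-3/2}\log^{-45}(d\Lambda)$. This holds whatever the output space and the size of the network.

### 4.2. Darcy Flow

Let $\Psi:a\mapsto u$, with $a=x\sim\mu$, $f=1$ and $\mathcal Y=H_0^1(D)$. We do not know the exact approximation rates for this map. Nevertheless the two encoders can be compared directly.

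**Theorem 4.2.** *Let $d$ be sufficiently large, $\Lambda\ge1$ and $L=\log(d\Lambda)$. Let $\Phi:V_d\to\mathcal Y$ be $\Lambda$-Lipschitz, and put*

$$e^2=\mathbb E\|\Psi(x)-\Phi(\Pi_{V_d}x)\|_{\mathcal Y}^2,\qquad n=\lceil\Lambda^{1/2}d^{3/4}L^{26}\rceil .$$

*Then $e^2\ge cd^{-3/2}L^{-47}$. Moreover, there is a $\Lambda n^3$-Lipschitz map $\tilde\Phi$ on $V_{n,n}$, with range contained in that of $\Phi$, such that*

$$\mathbb E\|\Psi(x)-\tilde\Phi(\Pi_{V_{n,n}}x)\|_{\mathcal Y}^2\le(1+C/L^2)\,e^2 .$$

In particular, if $\Lambda\le d^\theta$ for a fixed $\theta<1/2$, the input dimension can be reduced by a power of $d$ with asymptotically no loss of accuracy.

*Proof.* Take $W$ and $\hat z$ from Lemma 3.7, with $\mathcal C'=\mathcal C$. Put $u=\Psi(x)$ and $\hat u=\Phi(\hat z)$. On an uncrossed square $Q\in\mathcal Q_{\ell'}$ the coefficient has a constant value $x_Q$. Testing (1.1) with $b_Q$ gives

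$$(\ell')^{-2}\langle\nabla u,\nabla b_Q\rangle=1/x_Q .$$

On each square, define $\hat x\in\{3,12\}$ so that $1/\hat x$ is nearest to $(\ell')^{-2}\langle\nabla\hat u,\nabla b_Q\rangle$. If this choice is wrong on an uncrossed square, then $\int_Q|\nabla(u-\hat u)|^2\ge c(\ell')^4$. Since $\hat x$ is a function of $W$, Lemma 3.5(b) and (3.8) give

$$c\,d^{-1/2}L^{-15}\le\mathbb E\|x-\hat x\|^2\le C\ell'\log(4/\ell')+C(\ell')^{-2}\,\mathbb E\|u-\hat u\|_{\mathcal Y}^2 .$$

Choose $1/\ell'=\lceil C_4d^{1/2}L^{16}\rceil$ with $C_4$ large. Then $\mathbb E\|u-\hat u\|_{\mathcal Y}^2\ge cd^{-3/2}L^{-47}$. Since $\|\hat u-\Phi(\Pi_{V_d}x)\|_{\mathcal Y}\le Cd^{-3/4}L^{-24}$, the lower bound on $e$ follows.

Next, let $G$ and $v$ be given by Theorem 3.4 with $n$ in place of $d$, and set $\tilde\Phi=\Phi\circ\Pi_{V_d}\circ G$. We have $\|\Pi_{V_d}v\|^2\le\lambda_d^{-1}\langle\mathcal Cv,v\rangle$ and $\log n\le CL$. Lemma 3.5(a) therefore gives

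$$\mathbb E\|\tilde\Phi(\Pi_{V_{n,n}}x)-\Phi(\Pi_{V_d}x)\|_{\mathcal Y}^2\le C\Lambda^2d^{3/2}L^{53}n^{-4}\le Cd^{-3/2}L^{-51}\le CL^{-4}e^2 .$$

The triangle inequality completes the proof. ∎

## 5. Conclusion

For the piecewise constant measure of [1], we have determined the encoding error of PCA, up to logarithms, at the two extremes $N=d$ and $N=\infty$. The first is optimal among stable autoencoders, while the second needs the square of the dimension. The two spaces can also be combined: $V_{d,N}+V_{d,d}$ has dimension at most $2d$, linear error at most that of the first summand, and encoding error at most that of the second.

Several questions remain open. We have not located the transition in the range $d<N<\Lambda^3d^8$. Our lower bounds do not cover decoders with no stability constraint. The decoder exploits the roughness of this particular Gaussian field, so smoother interfaces need a further argument. Finally, it would be useful to know whether a trained network can realize the gain at practical dimensions.

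## Appendix A. Supporting Lemmas

The first lemma collects the properties of the Gaussian field used above. All of them hold up to the boundary of $D$.

**Lemma A.1.**

*(a) $\mathbb E(g(s)-g(t))^2\le C\omega(|s-t|)^2$. Moreover $c\le\sigma\le C$, $|\nabla\sigma|\le C$ and $\sigma\in\operatorname{dom}\mathcal A$.*

*(b) If $b\in\operatorname{dom}\mathcal A$, $b(s')=0$ and $\delta>0$, then*

$$\mathbb E\big[\xi_b\,\mathbf 1\{|g(s')|\le\delta\}\,x(t)\big]=\frac{9\,b(t)}{\sqrt{2\pi}\,\sigma(t)}\;\mathbb P\big(|g(s')|\le\delta\ \big|\ g(t)=0\big).$$

*The conditional probability is at least $1-2\exp\big(-c\delta^2/\omega(|t-s'|)^2\big)$.*

*(c) $\operatorname{Var}\big(g(s)\mid g(t_1),\dots,g(t_m)\big)\ge c\min_i|s-t_i|^2$, uniformly in $m$.*

*(d) For $0<\ell\le1$ and $u\ge\log(4/\ell)$,*
$$\mathbb P\Big(\sup_{|s-t|\le\ell}|g(s)-g(t)|>Cu\ell\Big)\le e^{-u}.$$

*(e) If $g'$ is an independent copy of $g$ and $\delta,u>0$, then*
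$$\mathbb P\Big(\big|\{|g|\le\delta\}\cap\{|g'|\le\delta\}\big|>Cu\,\delta^2\log(2+1/\delta)\Big)\le2e^{-u}.$$

*Proof.* (a) The increment variance is at most $C\sum_{k\ne0}|k|^{-4}\min(1,|k|^2|s-t|^2)\le C\omega(|s-t|)^2$. Also

$$\sigma(s)^2=\sum_{k\in\mathbb N_0^2}(\pi^2|k|^2+9)^{-2}\prod_{i:\,k_i\ne0}(1+\cos2\pi k_is_i)\ge\frac1{81}.$$

For $k\ne0$, the coefficient of $\cos(2\pi k_1s_1)\cos(2\pi k_2s_2)$ in this series is $O(|k|^{-3})$ when $k_1k_2=0$, and $O(|k|^{-4})$ otherwise. Thus the even extension of $\sigma^2$ is $C^1$ and locally $H^2$. The same is true of its square root.

(b) Replace the step function in (1.2) by a smooth approximation $\vartheta(g(t))$. Since $\xi_b$ is uncorrelated with $g(s')$, Gaussian integration by parts gives

$$\mathbb E\big[\xi_b\mathbf 1\{|g(s')|\le\delta\}\,\vartheta(g(t))\big]=b(t)\,\mathbb E\big[\mathbf 1\{|g(s')|\le\delta\}\,\vartheta'(g(t))\big].$$

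Letting $\vartheta'$ tend to nine times the point mass at zero proves the identity. Given $g(t)=0$, the variable $g(s')$ is centered Gaussian with variance at most $\mathbb E(g(s')-g(t))^2$. The probability bound follows from (a).

(c) Put $\ell=\min_i|s-t_i|$, which we may assume positive, and $b=\ell^2p_\ell(s,\cdot)$. Then $b(t_i)=0$, $b(s)\ge\beta(0)$ and $\|\mathcal Ab\|\le C/\ell$. For any real numbers $a_i$, (2.1) gives

$$\beta(0)\le\mathbb E\Big[\xi_b\Big(g(s)-\sum_ia_ig(t_i)\Big)\Big]\le\frac C\ell\Big(\mathbb E\Big(g(s)-\sum_ia_ig(t_i)\Big)^2\Big)^{1/2}.$$

(d) Consider the process $g(s)-g(t)$, indexed by pairs with $|s-t|\le\ell$. By (a), its standard deviation is at most $C\omega(\ell)$, and its covering numbers at radius $\delta$ in the canonical metric are at most $(C/\delta)^8$. Dudley's entropy bound [18] shows that its expected supremum is at most $C\ell\log(4/\ell)$. By the Borell–TIS inequality [18], the supremum exceeds its mean by $C\omega(\ell)\sqrt u\le Cu\ell$ with probability at most $e^{-u}$.

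(e) Let $O$ be the area in question. Successive conditioning and (c) give

$$\mathbb EO^m=\int_{D^m}\mathbb P\big(|g(s_i)|\le\delta\text{ for all }i\big)^2\,ds\le\int_{D^m}\prod_{i=1}^m\min(1,C\delta/r_i)^2\,ds,$$

where $r_1=1$ and $r_i=\min_{j<i}|s_i-s_j|$. For every $t$,

$$\int_D\min\big(1,C\delta/|s-t|\big)^2\,ds\le C\delta^2\log(2+1/\delta)=:a .$$

Integrating in the order $s_m,\dots,s_1$ gives $\mathbb EO^m\le m!\,a^m$. Hence $\mathbb E\exp(O/2a)\le2$, and Markov's inequality applies. ∎

The second lemma concerns the kernel $\kappa(s,t)=\mathbb E[x(s)x(t)]$ of $\mathcal C$.

**Lemma A.2.** *(a) $\kappa(s,s)=153/2$ and $|\kappa(s,t)-153/2|\le C\omega(|s-t|)$.*

*(b) Let $0<\ell\le1$ and let $p\ge C\log(4/\ell)$ be an integer. Suppose that measurable sets $U,U'\subset D$ are at distance at least $\ell$, and that $U$ lies in a disc of radius $p\ell$. Then $\mathbf 1_U\,\mathcal C\,\mathbf 1_{U'}$ is within $C2^{-p/2}$ of an operator of rank at most $Cp^9$.*

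*Proof.* Let $\bar g(s)=g(s)/\sigma(s)$ and $\varrho(s,t)=\mathbb E[\bar g(s)\bar g(t)]$. Write $\|\cdot\|_{\mathbb P}$ for the root mean square norm. The classical arcsine formula for Gaussian signs gives

$$\kappa(s,t)=\frac{225}4+\frac{81}{2\pi}\arcsin\varrho(s,t).$$

Part (a) follows, since $\arccos\varrho(s,t)\le C\|\bar g(s)-\bar g(t)\|_{\mathbb P}\le C\omega(|s-t|)$.

For (b), partition $U$ into at most $Cp^4$ sets of diameter at most $\ell/p$. It suffices to approximate $\kappa$ uniformly on the product of each such set with $U'$, to accuracy $C2^{-p/2}$, by a kernel of rank $Cp^5$. Fix one set and a point $s_0$ in it. Let $s$ range over the set, and let $t\in U'$.

Put $a=1-\varrho(s_0,t)=\frac12\|\bar g(t)-\bar g(s_0)\|_{\mathbb P}^2$. By Lemma A.1(c), $a\ge c\ell^2$. By Lemma A.1(a), $\delta:=\|\bar g(s)-\bar g(s_0)\|_{\mathbb P}\le C\ell p^{-1/2}$. Hence

$$|\varrho(s,t)-\varrho(s_0,t)|=\Big|\mathbb E\big[(\bar g(s)-\bar g(s_0))(\bar g(t)-\bar g(s_0))\big]-\frac{\delta^2}2\Big|\le\delta\sqrt{2a}+\frac{\delta^2}2\le\frac a4 .$$

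By the method of images,

$$\mathbb E[g(s)g(t)]=\frac1{4\pi}\int_0^\infty e^{-9\tau}\sum_{t^*}\exp\Big(-\frac{(s-t^*)\cdot(s-t^*)}{4\tau}\Big)\,d\tau .$$

In particular $\varrho\ge0$. For $z\in\mathbb C^2$ with $|z-s_0|\le\ell/4$, we have $\operatorname{Re}\,(z-t^*)\cdot(z-t^*)\ge\frac12|s_0-t^*|^2$. The sum is then bounded by $C(1+\tau)$, so the covariance extends holomorphically to this ball and is bounded there by $C$.

Replace the covariance by its Taylor polynomial in $s$ of degree $p$ about $s_0$, and divide by $\sigma(s)\sigma(t)$. The resulting function $\tilde\varrho$ satisfies $|\tilde\varrho-\varrho|\le C2^{-p}\le a/4$. Thus $|\tilde\varrho(s,t)-\varrho(s_0,t)|\le a/2$.

The function $\arcsin$ is $\frac12$-Hölder on $[-1,1]$. It is also holomorphic and bounded on the open unit disc, which contains the open disc of radius $a$ about $\varrho(s_0,t)$. Its Taylor polynomial of degree $p$ about that point, evaluated at $\tilde\varrho(s,t)$, is therefore within $C2^{-p/2}$ of $\arcsin\varrho(s,t)$.

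As a function of $s$, this approximation lies in the span of

$$\sigma(s)^{-i}s_1^{j}s_2^{k},\qquad 0\le i\le p,\quad j+k\le p^2 .$$

This space does not depend on $t$ and has dimension at most $Cp^5$, as required. ∎
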